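# Truncated LSTD Is Minimax Optimal at Every Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated least-squares temporal difference learning (t-LSTD) estimates a value function from the leading singular directions of the LSTD($\lambda$) system. The known bias-variance bound for this estimator grows with the number of features $d$ and contains a term with no rate. In this work, we prove a finite-sample bound, from a single trajectory, for both the weights and the value function. The bound does not involve $d$, and it needs no spectral gap, reversibility or smoothness. Under the discrete Picard condition with any exponent $p>1$, and singular values of order $j^{-\alpha}$, it gives squared value error $t^{-1+1/(\alpha(2p-1))}$. We prove a matching lower bound, including the dependence on the discount, the trace parameter and the noise. This rate approaches $1/t$ as $p$ grows, whereas the existing guarantees for kernel LSTD remain at $t^{-\alpha/(\alpha+1)}$. We also give a one-pass algorithm that attains the optimal rate with $O(dr)$ storage and computation per step, where $r$ is the optimal rank.

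## 1 Introduction

Policy evaluation with many features requires controlling both statistical error and computation. Temporal difference (TD) learning [Sutton, 1988] costs $O(d)$ per step. LSTD [Bradtke and Barto, 1996] makes fuller use of the data, but it stores a $d\times d$ system, and its classical guarantees deteriorate with $d$ and with the conditioning of the features [Tagorti and Scherrer, 2015].

Gehring, Pan and White [2016] proposed keeping only the $r$ largest singular values of the sampled system $A_tw=b_t$. Under a discrete Picard condition with exponent $p>1$, their main theorem states

$$
\|w_{t,r}-w^*\|\le \frac{\|b_t-A_tw^*\|}{\hat\sigma_r}+(d-r)\,\epsilon(t)+(d-r)\,\sigma_r^{p-1}. \tag{1}
$$

Here $\epsilon(t)$ compares individual sample and population singular vectors, and no rate is given for it. They leave a finite-sample bound as a goal. Later low-rank and sketched methods use the approximation as a preconditioner [Pan, White and White, 2017], sketch one side of the system [Pan, Azer and White, 2017], or project the features at random [Li et al., 2018].

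The strongest dimension-free guarantees we know concern ridge regularization. For kernel LSTD with eigenvalues $j^{-\alpha}$, Duan, Wang and Wainwright [2021] and Duan and Wainwright [2022] obtain squared value error $t^{-\alpha/(\alpha+1)}$. This is optimal over a ball of weights, but it does not improve for smoother solutions. Berthier et al. [2022] exploit a bounded range of smoothness for regularized TD, with rates no faster than $t^{-2/3}$. Mou et al. [2021] obtain nonparametric rates using a basis specified in advance.

For regression, the case $\gamma=0$, truncation is known to exploit arbitrary smoothness [Blanchard and Mücke, 2018], and sharp instance-wise bounds are available [Hucker and Wahl, 2022; Kim et al., 2026]. In that case the truncated matrix estimates the covariance that also defines the error. For LSTD, the left singular vectors, the right singular vectors and the eigenvectors of the covariance are three different bases.

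In this work, we show that truncation remains optimal despite this mismatch. First, we replace (1) by a dimension-free bound whose leading variance term counts the singular values near or above the cut. Second, we determine the minimax risk under the Picard condition for every $p>1$, and show that t-LSTD attains it. Finally, because exact truncation of $A_t$ requires storing that matrix, we give an incremental algorithm with the same rate.

## 2 Problem formulation

A fixed policy induces a Markov reward process on a finite state space. Given the past, the law of the next state $s_{i+1}$ and reward $\rho_{i+1}$ depends only on $s_i$. Let $P$ be the transition matrix, $D$ the diagonal matrix of stationary probabilities, and $\bar\rho$ the vector of mean rewards. The rows of $X$ are features $x(s)\in\mathbb R^d$ with $\|x(s)\|\le1$, and $x_i=x(s_i)$. Unmarked norms are Euclidean or spectral, and $\lesssim$ hides absolute constants.

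For $\gamma\in[0,1)$ and $\lambda\in[0,1]$, the LSTD($\lambda$) system and its estimate are

$$
A=X^\top D(I-\gamma\lambda P)^{-1}(I-\gamma P)X,\qquad b=X^\top D(I-\gamma\lambda P)^{-1}\bar\rho,
$$

$$
A_t=\frac1t\sum_{i<t}z_i(x_i-\gamma x_{i+1})^\top,\qquad b_t=\frac1t\sum_{i<t}z_i\rho_{i+1},\qquad z_i=\sum_{l=0}^i(\gamma\lambda)^lx_{i-l}.
$$

Write $A=\sum_j\sigma_ju_jv_j^\top$ for a singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_d$, $\sigma_0=\infty$ and $\sigma_{d+1}=0$. The singular values of $A_t$ are $\hat\sigma_j$. For any matrix $M$, let $M_r^\dagger$ be the pseudo-inverse of its rank-$r$ truncated SVD. The target and the t-LSTD estimate are

$$
w^*=A^\dagger b,\qquad w_{t,r}=(A_t)_r^\dagger b_t .
$$

With $C=X^\top DX$ and $\|y\|_C^2=y^\top Cy$, the quantity $\|w-w^*\|_C^2$ is the mean squared difference between the value functions $Xw$ and $Xw^*$. We use three horizon parameters:

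$$
h=\frac1{1-\gamma\lambda},\qquad \kappa=(1-\gamma)h,\qquad \Gamma=\frac{h^2}{\kappa},\qquad\text{so that}\quad \frac\Gamma\kappa=\frac1{(1-\gamma)^2}.
$$

The matrix $P$ is non-expansive in the stationary norm [Tsitsiklis and Van Roy, 1997]. Therefore $(I-\gamma\lambda P)^{-1}(I-\gamma P)=I-\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P$ is within $1-\kappa$ of the identity in that norm, and

$$
y^\top Ay\ge\kappa\|y\|_C^2,\qquad |y^\top Ay'|\le2\|y\|_C\|y'\|_C. \tag{2}
$$

In particular $\sigma_1\le2$, and $A^\top$ has the same null space as $C$. That space is orthogonal to $b$, so $Aw^*=b$.

## 3 Characterizing the truncated solution

A finite-sample bound requires quantitative assumptions on the trajectory.

**Assumption 1:** The chain starts in stationarity, and any two rows of $P^{t_{\rm mix}}$ are within $1/2$ in total variation. We write $T=t_{\rm mix}+h$.

**Assumption 2:** The TD error $e_i=\rho_{i+1}+\gamma x_{i+1}^\top w^*-x_i^\top w^*$ satisfies

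$$
\max_s\operatorname{Var}(e_i\mid s_i=s)+T\max_s\mathbb E[e_i\mid s_i=s]^2\le\varsigma^2 .
$$

The second term vanishes when $Xw^*$ is the true value function, but we do not require this.

Fix a level $\tau\in(0,2]$. Split the target into its truncated part and its tail,

$$
\bar w=\sum_{\sigma_j>2\tau}(v_j^\top w^*)v_j,\qquad w^\perp=w^*-\bar w,
$$

and define the squared bias

$$
B^2=\kappa\|w^\perp\|_C^2+\|Aw^\perp\|^2/\tau\ \le\ 6\tau\|w^\perp\|^2. \tag{3}
$$

The inequality follows from (2) and $\|Aw^\perp\|\le2\tau\|w^\perp\|$. We measure error in the norm of $G=\kappa C+\tau I$, and count directions by

$$
k=\#\{j:\sigma_j>\tau/2\},\qquad N=\operatorname{tr}(\kappa CG^{-1}),\qquad \bar N=\sum_j\frac{\sigma_j}{\sigma_j+\tau}.
$$

The $j$th eigenvalue of $(A+A^\top)/2$ is at most $\sigma_j$ [Fan and Hoffman, 1955], so (2) gives $N\le\bar N$.

**Theorem 1 (Dimension-free bias-variance trade-off).** *There is an absolute constant $c_0\ge2$ such that the following holds under Assumptions 1 and 2. Let $\delta\in(0,1)$ and $\ell=\log(4t/\delta)$, and suppose*

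$$
\varepsilon:=\sqrt{\frac{c_0\Gamma T\ell^2}{\tau t}}\le\frac1{16}.
$$

*Let $r$ be either a fixed rank with $\sigma_{r+1}\le\tau\le\sigma_r$, or the data-dependent rank $\#\{j:\hat\sigma_j\ge\tau\}$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which $r\le k$, and*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|w_{t,r}-\bar w\|_G^2\big]\lesssim B^2+\mathcal V,\qquad
\mathcal V=\frac\Gamma t\Big(\varsigma^2\min\{N,\,k+\varepsilon^2N\}+T\ell^2\|\bar w\|^2\Big). \tag{4}
$$

*Consequently,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|w_{t,r}-w^*\|^2\big]\lesssim\|w^\perp\|^2+\frac{\mathcal V}\tau,\qquad
\mathbb E\big[\mathbf 1_{\mathcal E}\|w_{t,r}-w^*\|_C^2\big]\lesssim\frac{B^2+\mathcal V}{\kappa}. \tag{5}
$$

The proof is in Appendix A. The main step shows that the first inequality in (2) makes the truncated inverse stable in the $G$-norm, with an absolute constant, however the three bases are arranged. The same inequality converts a relative bound on $A_t-A$ into control of whole singular subspaces. Individual singular vectors are never compared.

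**Remark 1:** Under the Picard condition used for (1), our weight bias is at most a constant times $(\sum_{\sigma_j\le2\tau}\sigma_j^{2p-2})^{1/2}$, in place of $(d-r)\sigma_r^{p-1}$. Because no gap is assumed, this sum includes singular values up to twice the cut. If $\sigma_r>2\sigma_{r+1}$, one can choose $\tau$ so that it runs over $j>r$ only. The term $(d-r)\epsilon(t)$ is gone. For fixed $\tau$, the contribution of $\varsigma^2$ to the value error is $\varsigma^2k/((1-\gamma)^2t)$, up to a remainder of order $\ell^2/t^2$.

To obtain rates, we combine the Picard condition [Hansen, 1990] with spectral decay.

**Assumption 3:** For some $p>1$, $\alpha>1$ and $R,a>0$, all $j$ satisfy $|u_j^\top b|\le R\sigma_j^p$ and $\sigma_j\le aj^{-\alpha}$.

Fix $\gamma,\lambda,p,\alpha,R,a$, a noise level $\varsigma>0$, and an integer $t_{\rm mix}\ge1/(1-\gamma)$. Let $\mathcal M$ be the class of all problems, of any dimension, that satisfy Assumptions 1–3 with these parameters. Set

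$$
\tau_t=\Big(\frac{\Gamma\varsigma^2}{R^2t}\Big)^{1/(2p-1)},\qquad r_t=(a/\tau_t)^{1/\alpha}.
$$

**Theorem 2 (Minimax optimality for every Picard exponent).** *For all $t$ above a threshold depending only on the parameters of $\mathcal M$,*

$$
\inf_{\hat w}\sup_{\mathcal M}\mathbb E\|\hat w-w^*\|_C^2\ \asymp\ \frac{\varsigma^2r_t}{(1-\gamma)^2t}\ \propto\ t^{-1+\frac1{\alpha(2p-1)}}.
$$

*If $2\alpha(p-1)>1$, then also*

$$
\inf_{\hat w}\sup_{\mathcal M}\mathbb E\|\hat w-w^*\|^2\ \asymp\ R^2\tau_t^{2p-2}r_t\ \propto\ t^{-\frac{2\alpha(p-1)-1}{\alpha(2p-1)}}.
$$

*The infima are over all estimators using $t$ transitions, and the constants in $\asymp$ depend only on $p$ and $\alpha$. Both rates are attained by t-LSTD with the data-dependent rank at level $\tau_t$, with the output reset to zero if its norm exceeds $t$.*

The proof is in Appendix B. The reset only serves to control the complement of $\mathcal E$.

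**Remark 2:** The weights are uniformly bounded over $\mathcal M$ when $2\alpha(p-1)>1$. Throughout that range, the value rate in Theorem 2 is polynomially faster than the kernel LSTD guarantee $t^{-\alpha/(\alpha+1)}$. For example, $\alpha=2$ and $p=3$ give $t^{-9/10}$ in place of $t^{-2/3}$. The value rate also covers the remaining $p>1$, for which $\|w^*\|$ can grow with $d$.

**Remark 3:** Theorem 1 also applies when smoothness is expressed through $C$. Suppose that $w^*=C^{\nu/2}g$ with $\nu\in[0,1]$ and $\|g\|$ bounded, and that $C$ has eigenvalues $O(j^{-\alpha})$. For a unit vector $y$ in the span of $\{v_j:\sigma_j\le2\tau\}$, (2) and Jensen's inequality give $\|C^{\nu/2}y\|^2\le(2\tau/\kappa)^\nu$. Hence $\|w^\perp\|^2\le(2\tau/\kappa)^\nu\|g\|^2$. Since $N=O(\tau^{-1/\alpha})$, optimizing $\tau$ in (5) gives squared value error $O(t^{-(1+\nu)/(1+\nu+1/\alpha)})$. At $\nu=0$ this recovers the kernel LSTD rate. Berthier et al. [2022], who assume no decay, obtain the exponent $(1+\nu)/(2+\nu)$.

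## 4 An incremental algorithm with the optimal rate

We next avoid forming $A_t$. Algorithm 1 learns a left subspace during the first half of the trajectory, and projects the system onto it during the second half. It combines the Gaussian range finder [Halko et al., 2011], subspace iteration on fresh samples [Mitliagkas et al., 2013], and left-sided sketching [Pan, Azer and White, 2017]. Each additional round lets the method exploit one more unit of the exponent $p$.

> **Algorithm 1: One-pass truncated LSTD($\lambda$)**
>
> Input: sample size $t$, block size $m$, number of rounds $L\ge1$, and $r$ or $\tau$.
>
> 1. Split the stream into $L$ epochs of length $\lfloor t/(2L)\rfloor$ and a final epoch containing the rest. Restart the trace in each epoch. Let $S_0$ be empty.
> 2. For $j=1,\dots,L$:
>    - Let $M_j$ denote the sample LSTD matrix of epoch $j$ if $L-j$ is even, and its transpose otherwise.
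>    - Draw a standard Gaussian $\Omega_j\in\mathbb R^{d\times m}$, and accumulate $M_j[S_{j-1}\ \ \Omega_j]$ one transition at a time.
>    - Let $S_j$ be an orthonormal basis for the range of this product.
> 3. Let $(M,b')$ denote the sample system of the final epoch. Accumulate $S_L^\top M$ and $S_L^\top b'$.
> 4. Return $\tilde w=(S_L^\top M)_r^\dagger S_L^\top b'$.

Each transition contributes a rank-one update, so storage and computation per step are $O(dmL)$. The $L+1$ factorizations cost $O(dm^2L^2)$ each, which amortizes to the same order when $t\ge mL^2$.

**Theorem 3 (One-pass guarantee).** *In the setting of Theorem 1, suppose $\sqrt L\,\varepsilon\le2^{-9}$ and $m\ge c_1(\bar N+\log(4/\delta))$, where $c_1$ is a large enough absolute constant. Choose $r$ by either rule, using the singular values of $S_L^\top M$ for the data-dependent one. There is an event $\mathcal E'$ of probability at least $1-(2L+1)\delta$ such that*

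$$
\mathbb E\big[\mathbf 1_{\mathcal E'}\|\tilde w-\bar w\|_G^2\big]\lesssim B^2+\frac\Gamma t\big(\varsigma^2N+LT\ell^2\|\bar w\|^2\big)+\tau\sum_{\sigma_j>2\tau}\Big(\frac\tau{\sigma_j}\Big)^{2L+2}(v_j^\top w^*)^2. \tag{6}
$$

*With $\tau=\tau_t$, $L=\max\{1,\lceil p-2\rceil\}$, $m$ a suitable multiple of $r_t$, and the same reset, Algorithm 1 attains both rates in Theorem 2. Its storage and amortized computation per step are $O(dr_t)$, with a constant depending only on $p$ and $\alpha$.*

The proof is in Appendix C.

## 5 Discussion and conclusion

We gave a finite-sample, dimension-free analysis of truncated LSTD($\lambda$). It shows that truncation is minimax optimal under the Picard condition at every smoothness, and that the optimal rate is attainable in one pass with low-rank storage.

The results have several limits. They concern on-policy data with $\gamma<1$, and Theorem 1 needs a minimum sample size, which (1) does not. Our bounds are in mean square, whereas Duan and Wainwright [2022] give high-probability bounds with finer noise parameters. The level $\tau_t$ depends on $p$, $R$ and $\varsigma$, and we have not studied choosing it from data. Finally, Theorem 3 concerns Algorithm 1 and makes no claim about the incremental SVD update of Gehring et al.

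## Appendix A. Proof of Theorem 1

Write $\|f\|_*=\|G^{-1/2}f\|$ for the norm dual to $\|\cdot\|_G$, and let

$$
\Delta(M)=G^{-1/2}(M-A)G^{-1/2}.
$$

Call $M$ *$\eta$-close* if $\|\Delta(M)\|\le\eta\le1/16$. This change of norm is standard in regression; see Hucker and Wahl [2022]. Let $\Pi$ be the orthogonal projector onto the span of $u_1,\dots,u_k$.

### A.1 Deterministic bounds

In this subsection, divide $G$ and both sides of every linear system by $\tau$. This leaves the weights and $\Delta$ unchanged and sets the level to $1$. Now $G\succeq I$, so $\|y\|_*\le\|y\|\le\|y\|_G$.

By (2), $\|y\|_G^2\le y^\top Ay+\|y\|^2$. Hence every $\eta$-close $M$, including $A$, satisfies

$$
\|y\|_G^2\le2\big(y^\top My+\|y\|^2\big)\le2\|y\|\big(\|y\|+\min\{\|My\|,\|M^\top y\|\}\big). \tag{7}
$$

Given $M$ and $r$, let $Q_U$ and $Q_V$ project onto the orthogonal complements of the first $r$ left and right singular vectors of $M$.

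**Lemma 1.** *Let $M$ be $\eta$-close.*

*(a) If $Q$ is an orthogonal projector with $\|MQ\|\le2$ or $\|QM\|\le2$, then for every $f$,*

$$
\|Qf\|_G\le3\|Qf\|,\qquad\|Qf\|\le3\|f\|_*,\qquad\|(I-Q)f\|_*\le4\|f\|_*.
$$

*(b) If $\sigma_r(M)\ge2/3$ and $\sigma_{r+1}(M)\le3/2$, then $\|M_r^\dagger f\|_G\le12\|f\|_*$ for every $f$.*

*Proof.* (a) The first bound is (7) applied to $Qf$. The second follows from $\|Qf\|^2=(Qf)^\top f\le\|Qf\|_G\|f\|_*$. The third follows from the second and the triangle inequality.

(b) By (7), $M+I$ is invertible, and $y=(M+I)^{-1}f$ satisfies $\|y\|_G^2\le2y^\top f$. Thus $\|y\|_G\le2\|f\|_*$. Since $M_r^\dagger M=I-Q_V$,

$$
M_r^\dagger f=y+g,\qquad g=M_r^\dagger y-Q_Vy.
$$

Both $\|g\|$ and $\|Mg\|$ are at most $\frac52\|y\|$, so (7) gives $\|g\|_G\le5\|y\|$. Therefore $\|M_r^\dagger f\|_G\le6\|y\|_G$. ∎

The next lemma compares resolvents, as in the perturbation theory of quadratic forms; see Veselić [2007]. Let $\Phi(M)=\sum_j\sigma_j(M)^2/(1+\sigma_j(M)^2)$.

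**Lemma 2.** *Let $M$ be $\eta$-close. Suppose that $\sigma_{r+1}\le1\le\sigma_r$, or that $r=\#\{j:\sigma_j(M)\ge1\}$. Then*

$$
\sigma_r(M)\ge\tfrac23,\qquad\sigma_{r+1}(M)\le\tfrac32,\qquad r\le k,\qquad\|(I-Q_U)(I-\Pi)\|\le28\eta.
$$

*Moreover, $\Phi(M)^{1/2}\le(2\bar N)^{1/2}+3\|\Delta(M)\|_F$.*

*Proof.* Define

$$
J_M=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad K_M=(I+J_M)^{-1},\qquad\mathcal G=\begin{pmatrix}G&0\\0&G\end{pmatrix}.
$$

Apply (7) to both halves of a vector $Y\in\mathbb R^{2d}$. Because $J_M$ is skew-symmetric,

$$
\|Y\|_{\mathcal G}^2\le3\big(\|Y\|^2+\|J_MY\|^2\big)=3\|(I\pm J_M)Y\|^2.
$$

So $\mathcal G^{1/2}K_M$ and $K_M\mathcal G^{1/2}$ have norm at most $\sqrt3$, and the same holds for $A$. The identity

$$
K_A-K_M=(K_M\mathcal G^{1/2})\,J_{\Delta(M)}\,(\mathcal G^{1/2}K_A)
$$

then gives $\|K_A-K_M\|\le3\eta$ and $\|K_A-K_M\|_F\le3\sqrt2\,\|\Delta(M)\|_F$. The last claim of the lemma follows, since $\|I-K_M\|_F^2=2\Phi(M)$ and $\Phi(A)\le2\bar N$.

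The upper left block of $K_M$ is $H_M=(I+MM^\top)^{-1}$, so $\|H_M-H_A\|\le3\eta$. By Weyl's inequality,

$$
\Big|\frac1{1+\sigma_j(M)^2}-\frac1{1+\sigma_j^2}\Big|\le\frac3{16}.
$$

Thus $\sigma_j\ge1$ implies $\sigma_j(M)\ge2/3$, and $\sigma_j\le1$ implies $\sigma_j(M)\le3/2$. Also $\sigma_j\le1/2$ implies $\sigma_j(M)<1$. These implications give the first three claims for either choice of $r$.

Finally, $H_M$ is at most $9/13$ on the range of $I-Q_U$, while $H_A$ is at least $4/5$ on the range of $I-\Pi$. The $\sin\Theta$ theorem [Davis and Kahan, 1970] bounds the norm of the product of these spectral projectors by $\|H_M-H_A\|/(4/5-9/13)\le28\eta$. ∎

To bound the part of $\bar w$ that truncation discards, we use a vector-wise form of the argument of Wedin [1972]. Write $M^{[i]}=M$ for even $i$ and $M^{[i]}=M^\top$ for odd $i$. Define

$$
y_i=\sum_{\sigma_j>2}\sigma_j^{-i}(v_j^\top w^*)\times\begin{cases}v_j,&i\text{ even},\\u_j,&i\text{ odd}.\end{cases}
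$$

Then $y_0=\bar w$, and for $i\ge1$,

$$
A^{[i]}y_i=y_{i-1},\qquad\|y_i\|\le\tfrac12\|y_{i-1}\|,\qquad\|y_i\|_G\le3\cdot2^{-i}\|\bar w\|. \tag{8}
$$

The last bound follows from the first two and (7).

**Lemma 3.** *Let $M$ and $r$ be as in Lemma 2. For any $\tilde b$, put $f=\tilde b-M\bar w$. Then*

$$
\|M_r^\dagger\tilde b-\bar w\|_G\lesssim\min\big\{\|f\|_*,\ \|\Pi f\|_*+\eta\|f\|_*\big\}+\Lambda(M),
$$

*where*

$$
\Lambda(M):=\sum_{i\ge1}(3/2)^i\,\|(M-A)^{[i]}y_i\|_*\lesssim\eta\|\bar w\|.
$$

*Proof.* We have $M_r^\dagger\tilde b-\bar w=M_r^\dagger f-Q_V\bar w$. Lemma 1(b) bounds the first term by $12\|f\|_*$. Alternatively, write

$$
M_r^\dagger f=M_r^\dagger\big(\Pi f+(I-Q_U)(I-\Pi)f\big).
$$

By Lemma 2, and Lemma 1(a) applied to $A$ and $I-\Pi$, the second vector in parentheses has Euclidean norm at most $28\eta\|(I-\Pi)f\|\le84\eta\|f\|_*$. Lemma 1(b) now gives the other entry of the minimum.

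For the second term, let $Q^{(i)}$ be $Q_V$ for even $i$ and $Q_U$ for odd $i$. Then $Q^{(i-1)}M^{[i]}=M^{[i]}Q^{(i)}$, and this matrix has norm at most $3/2$. By (8) and Lemma 1(a),

$$
\|Q^{(i-1)}y_{i-1}\|\le\tfrac32\|Q^{(i)}y_i\|+3\|(M-A)^{[i]}y_i\|_*.
$$

Since $(3/2)^i\|y_i\|\to0$, iterating gives $\|Q_V\bar w\|\le2\Lambda(M)$. Lemma 1(a) then gives $\|Q_V\bar w\|_G\le6\Lambda(M)$. Finally, (8) yields $\Lambda(M)\le3\eta\|\bar w\|\sum_{i\ge1}(3/4)^i$. ∎

### A.2 Sampling bounds

Return to the original scale. Put $\theta=\gamma\lambda$, and extend the stationary chain to negative times. By Assumption 1, every row of $P^n$ is within $\varphi(n)=2^{-\lfloor n/t_{\rm mix}\rfloor}$ of stationarity in total variation.

**Lemma 4.** *Let $\xi=b_t-A_tw^*$. For any fixed matrix $F$ and vector $y$,*

$$
\mathbb E\|F\xi\|^2\lesssim\frac{h^2\varsigma^2}t\operatorname{tr}(FCF^\top),\qquad\mathbb E\|(A_t-A)y\|^2\lesssim\frac{h^2T}t\|y\|_C^2.
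$$

*Proof.* Consider $W_{l,i}=g(s_{i-l})\psi(s_i,s_{i+1})$, where $g$ is vector-valued, $\psi$ is scalar, and $\mathbb E\|W_{l,i}\|^2\le K^2$ for all $l$.

Scalar functions $Y,Y'$ of a past and a future separated by $n$ steps satisfy $|\operatorname{Cov}(Y,Y')|\le2\varphi(n)^{1/2}\|Y\|_{L^2}\|Y'\|_{L^2}$ [Ibragimov, 1962]. Summing over coordinates, the covariance of $W_{l,i}$ and $W_{l,i+n}$ has trace at most $2\varphi(n-l-1)^{1/2}K^2$ for $n>l+1$. For other $n$ it is at most $K^2$. Hence the centered sum over $l\le i<t$ has second moment $\lesssim tK^2(l+t_{\rm mix})$.

The mean of $\sum_{l\le i<t}W_{l,i}$ differs from $t\,\mathbb EW_{l,0}$ by at most $\min\{l,t\}K\le\sqrt{lt}\,K$. Minkowski's and Jensen's inequalities therefore give

$$
\Big\|\frac1t\sum_{i<t}\sum_{l\le i}\theta^lW_{l,i}-\sum_{l\ge0}\theta^l\,\mathbb EW_{l,0}\Big\|_{L^2}\lesssim\frac K{\sqrt t}\sum_{l\ge0}\theta^l\sqrt{l+t_{\rm mix}}\le hK\sqrt{T/t}. \tag{9}
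$$

Taking $g=x$, $\psi(s,s')=(x(s)-\gamma x(s'))^\top y$ and $K=2\|y\|_C$ proves the second claim.

For the first claim, write $\xi=t^{-1}\sum_iz_ie_i$. As in Duan and Wainwright [2022], split $e_i$ into $\bar e(s_i)=\mathbb E[e_i\mid s_i]$ and a martingale difference. Since $\mathbb E\|Fz_i\|^2\le h^2\operatorname{tr}(FCF^\top)$, orthogonality of martingale increments gives the stated bound for the martingale part.

For the remaining part, apply (9) with $g=Fx$, $\psi=\bar e$ and $K^2=\operatorname{tr}(FCF^\top)\max_s\bar e(s)^2$. The centering term is $F(b-Aw^*)=0$, and Assumption 2 finishes the proof. ∎

**Lemma 5.** *If $c_0$ is large enough and $\varepsilon\le1$, then with probability at least $1-\delta$,*

$$
\|\Delta(A_t)\|\le\varepsilon\qquad\text{and}\qquad\|\Delta(A_t)\|_F\le\varepsilon\sqrt{N+1}.
$$

*Proof.* We truncate the trace and use blocking [Yu, 1994; Tagorti and Scherrer, 2015]. Hidden constants in this proof do not depend on $c_0$. The hypothesis implies $t\ge c_0T\ell^2/2$ and $N\le1/\tau\le t$.

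Let $\tilde x_i=G^{-1/2}x_i$ and $\tilde C=\mathbb E\tilde x_i\tilde x_i^\top$. Then $\|\tilde x_i\|^2\le1/\tau$, $\|\tilde C\|\le1/\kappa$ and $\operatorname{tr}\tilde C=N/\kappa$. With $q_0=\lceil h\log t\rceil$, set

$$
Y_i=\Big(\sum_{l=0}^{q_0}\theta^l\tilde x_{i-l}\Big)(\tilde x_i-\gamma\tilde x_{i+1})^\top.
$$

A term of lag $l$ has Frobenius norm at most $2\theta^l/\tau$, and $\theta^{q_0}\le1/t$. Summing over lags $l>q_0$ and $l>i$ shows that $\Delta(A_t)$ is within $6h^2/(\tau t)$ of $t^{-1}\sum_{i<t}(Y_i-\mathbb EY_i)$ in Frobenius norm. Bounding one factor of $Y_i$ pointwise and the other in mean square also gives

$$
\|Y_i\|_F\le\frac{2h}\tau,\qquad\mathbb EY_iY_i^\top\preceq\frac{4h^2}\tau\tilde C,\qquad\mathbb EY_i^\top Y_i\preceq\frac{4h^2}\tau\tilde C.
$$

Let $q=q_0+1+t_{\rm mix}\lceil\log_2(2t/\delta)\rceil\lesssim T\ell$. For large $c_0$ we have $q\le t$. Split the indices into residue classes modulo $q$. A class has size $n\ge t/(2q)$, and the joint law of its $Y_i$ is within $n\delta/(2t)$ of the product law in total variation. Treating the variables within each class as independent therefore costs probability at most $\delta/2$ in total.

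We use the following form of the intrinsic-dimension Bernstein inequality [Tropp, 2015, Theorem 7.3.1]. Let $Z_i$ be i.i.d. centered matrices with $\|Z_i\|\le\beta$. Suppose $\mathbb EZ_iZ_i^\top$ and $\mathbb EZ_i^\top Z_i$ have norm at most $v$ and trace at most $n_0v$, where $n_0\ge1$. Then, with probability at least $1-\delta'$,

$$
\Big\|\frac1n\sum_{i\le n}Z_i\Big\|\lesssim\sqrt{\frac{vu}n}+\frac{\beta u}n,\qquad u=\log(16n_0/\delta').
$$

Apply this twice in each class, with $\beta=4h/\tau$ and $\delta'=\delta/(4q)$:

- to $Y_i-\mathbb EY_i$, with $v=4\Gamma/\tau$ and $n_0=N+1$;
- to its vectorization, with $v=4\Gamma(N+1)/\tau$ and $n_0=1$.

In both cases $u\lesssim\ell$. Averaging over classes and using $h\le h^2\le\Gamma$ gives

$$
\|\Delta(A_t)\|\lesssim\varepsilon/\sqrt{c_0}+\varepsilon^2/c_0.
$$

The Frobenius norm obeys the same bound multiplied by $\sqrt{N+1}$. Taking $c_0$ large proves the lemma. ∎

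### A.3 Combining the bounds

Let $\mathcal E$ be the event in Lemma 5. On it, Lemma 2 gives $r\le k$. Put $f=b_t-A_t\bar w=\xi+A_tw^\perp$. In the original scale, Lemma 3 reads

$$
\|w_{t,r}-\bar w\|_G\lesssim\min\{\|f\|_*,\ \|\Pi f\|_*+\varepsilon\|f\|_*\}+\varepsilon\sqrt\tau\,\|\bar w\|. \tag{10}
$$

Since $G\succeq\tau I$, Lemma 4 gives

$$
\mathbb E\|A_tw^\perp\|_*^2\lesssim\frac{\|Aw^\perp\|^2}\tau+\frac{\Gamma T}{\tau t}\,\kappa\|w^\perp\|_C^2\lesssim B^2.
$$

Taking $F=G^{-1/2}$ in the same lemma yields

$$
\mathbb E\|f\|_*^2\lesssim B^2+\Gamma\varsigma^2N/t. \tag{11}
$$

By Lemma 1(a), the rank-$k$ matrix $G^{-1/2}\Pi G^{1/2}$ has norm at most $4$. Since $C\preceq G/\kappa$, the choice $F=G^{-1/2}\Pi$ has $\operatorname{tr}(FCF^\top)\le16k/\kappa$. Hence

$$
\mathbb E\|\Pi f\|_*^2\lesssim B^2+\Gamma\varsigma^2k/t.
$$

Square (10), take expectations on $\mathcal E$, and use $\varepsilon^2\tau=c_0\Gamma T\ell^2/t$. This proves (4). The bounds in (5) follow from the triangle inequality, (3), and the inequalities $G\succeq\tau I$ and $G\succeq\kappa C$. ∎

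## Appendix B. Proof of Theorem 2

In this appendix, hidden constants may depend on $p$ and $\alpha$. Write $\tau=\tau_t$ and

$$
\mathcal R=R^2\tau^{2p-1}r_t=\Gamma\varsigma^2r_t/t.
$$

The two claimed rates are $\mathcal R/\kappa$ and $\mathcal R/\tau$. Because $p>1$ and $\alpha>1$, both $r_t$ and $t\tau$ grow polynomially in $t$, while $r_t\tau\to0$ and $r_t/t\to0$.

### B.1 Upper bound

Take $\delta=t^{-4}$. Then $\varepsilon\to0$, so Theorem 1 applies for large $t$, uniformly over $\mathcal M$.

For $i\ge0$, let $w^{(i)}$ be the component of $w^*$ on the directions with $2^{-i}\tau<\sigma_j\le2^{1-i}\tau$. There are at most $2^{i/\alpha}r_t$ such directions, and $|v_j^\top w^*|\le R\sigma_j^{p-1}$. Therefore

$$
\|w^{(i)}\|^2\lesssim2^{-i(2p-2-1/\alpha)}\,\mathcal R/\tau.
$$

The bias $B$ is a seminorm of $w^\perp=\sum_iw^{(i)}$. By (2), the square of that seminorm at $w^{(i)}$ is at most $6\cdot2^{-i}\tau\|w^{(i)}\|^2$. Hence

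$$
B\lesssim\sqrt{\mathcal R}\sum_{i\ge0}2^{-i(2p-1-1/\alpha)/2}\lesssim\sqrt{\mathcal R}.
$$

If $2\alpha(p-1)>1$, summing the squared norms also gives $\|w^\perp\|^2\lesssim\mathcal R/\tau$.

For the variance,

$$
N\le\bar N\le\int_0^\infty\min\{1,(r_t/u)^\alpha\}\,du=\frac{\alpha}{\alpha-1}\,r_t.
$$

Also $\|\bar w\|^2\le R^2\sum_{j\le r_t}(aj^{-\alpha})^{2p-2}$, which is smaller than $r_t$ by a positive power of $t$. Thus $T\ell^2\|\bar w\|^2\le\varsigma^2r_t$ for large $t$, and $\mathcal V\lesssim\mathcal R$.

It remains to account for the reset. We have $\|\bar w\|=o(\sqrt t)$ and $\|G\|\le3$. For large $t$, any $w$ with $\|w\|>t$ satisfies

$$
\|w-\bar w\|_G\ge\sqrt\tau\,(t-\|\bar w\|)\ge\|\bar w\|_G.
$$

So the reset does not increase the distance to $\bar w$. After the reset, the complement of $\mathcal E$ contributes at most $12t^2\delta=o(\mathcal R)$ to the mean square. The resulting estimate has $\mathbb E\|\hat w-\bar w\|_G^2\lesssim\mathcal R$, and both upper bounds follow as in (5).

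### B.2 Lower bound

We use Assouad's hypercube argument. Let $d=\lceil r_t\rceil$ and $\sigma_j=a(d+j)^{-\alpha}$ for $j\le d$. For large $t$, all of these lie in $[4^{-\alpha}\tau,\tau]$. Put

$$
\kappa'=\frac{1-\gamma^2}{1-\gamma^2\lambda}\in[\kappa,2\kappa].
$$

Take $2d$ states $(j,\pm)$. The feature vector of $(j,\pm)$ is $\pm\sqrt{d\sigma_j/\kappa'}$ times the $j$th coordinate vector. The chain stays in place with probability $\gamma$, and otherwise moves to a uniformly random state. Two rows of $P^n$ are within $\gamma^n$ in total variation, so Assumption 1 holds from the uniform start. Moreover $PX=\gamma X$, which gives

$$
C=\operatorname{diag}(\sigma_j/\kappa'),\qquad A=\kappa'C=\operatorname{diag}(\sigma_j).
$$

Let $\omega_j=R\sigma_j^{p-1}/4$. For each $w$ with coordinates $w_j=\pm\omega_j$, let the reward in state $s$ be Gaussian with mean $(1-\gamma^2)x(s)^\top w$ and variance $\varsigma^2/2$, independent of the next state. The true value function is $Xw$. Therefore $w^*=w$, the TD errors are conditionally centered, and Assumption 3 holds.

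We also have $\|x(s)\|^2\le d\tau/\kappa\to0$ and $(x(s)^\top w)^2\le dR^2\tau^{2p-1}/\kappa\to0$. So for large $t$ the feature bound and Assumption 2 hold, and all $2^d$ problems belong to $\mathcal M$.

The law of the states does not depend on $w$. If two sign patterns differ only in coordinate $j$, the Kullback–Leibler divergence between their trajectory laws is

$$
\frac{t(1-\gamma^2)^2(2\omega_j)^2\sigma_j}{\kappa'\varsigma^2}\le\frac{t(1-\gamma)^2R^2\tau^{2p-1}}{\kappa\varsigma^2}=1.
$$

By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Under the uniform prior on signs, any estimator thus has the wrong sign in coordinate $j$ with probability at least $(1-1/\sqrt2)/2>1/7$. Its average risks satisfy

$$
\mathbb E\|\hat w-w\|^2\ge\frac17\sum_j\omega_j^2\gtrsim\frac{\mathcal R}\tau,\qquad
\mathbb E\|\hat w-w\|_C^2\ge\frac1{7\kappa'}\sum_j\sigma_j\omega_j^2\gtrsim\frac{\mathcal R}\kappa.
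$$

These are the two lower bounds. ∎

## Appendix C. Proof of Theorem 3

Use the normalization of Section A.1. Let $\eta=2\sqrt L\,\varepsilon\le1/256$ and $\zeta=1/32$. Put $Q_j=I-S_jS_j^\top$, so that $Q_0=I$.

**The good event.** Each epoch is a stationary trajectory of length at least $t/(4L)$. By Lemma 5 and a union bound, with probability at least $1-(L+1)\delta$ all epoch matrices are $\eta$-close and have $\|\Delta\|_F\le\sqrt{N+1}$. No independence between epochs is needed. Lemma 2 then gives $\Phi(M_j)\lesssim\bar N+1$.

Condition on such a trajectory, and let $W=(M_jM_j^\top+\zeta^2I)^{-1/2}M_j$. Then $\|W\|\le1$ and $\|W\|_F^2\le\zeta^{-2}\Phi(M_j)\lesssim\bar N+1$.

For a centered Gaussian vector whose covariance has norm at most $1$ and trace $n_0$, the sample covariance of $m$ copies has spectral error $\lesssim\sqrt{(n_0+u)/m}+(n_0+u)/m$ with probability at least $1-e^{-u}$, for $u\ge1$ [Koltchinskii and Lounici, 2017]. For large $c_1$ it follows that, with probability at least $1-\delta$,

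$$
\|W(I-\Omega_j\Omega_j^\top/m)W^\top\|\le1/2.
$$

If $y$ is in the range of $Q_j$, then $\Omega_j^\top M_j^\top y=0$. Evaluating the quadratic form above at $(M_jM_j^\top+\zeta^2I)^{1/2}y$ gives

$$
\|M_j^\top y\|^2\le\tfrac12\big(\|M_j^\top y\|^2+\zeta^2\|y\|^2\big).
$$

Let $\mathcal E'$ be the intersection of all these events. On it, for every $j\le L$,

$$
\|Q_jM_j\|\le\zeta,\qquad Q_jM_j=Q_jM_jQ_{j-1}. \tag{12}
$$

The identity holds because the range of $S_j$ contains that of $M_jS_{j-1}$. The inequality allows us to apply Lemma 1(a) to each $Q_j$, $j\ge1$.

**The projected system.** The output is $\tilde w=\tilde M_r^\dagger\tilde b$, where $\tilde M=(I-Q_L)M$ and $\tilde b=(I-Q_L)b'$. By (12) and Lemma 1(a),

$$
\|Q_LMy\|\le\zeta\|y\|+3\|(M-M_L)y\|_*\le(\zeta+6\eta)\|y\|_G. \tag{13}
$$

Hence $\|\Delta(\tilde M)\|\le\zeta+7\eta\le1/16$, so Lemma 3 applies to $\tilde M$. Lemma 1(a) also gives $\|\tilde b-\tilde M\bar w\|_*\le4\|b'-M\bar w\|_*$. Therefore

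$$
\|\tilde w-\bar w\|_G\lesssim\|b'-M\bar w\|_*+\Lambda(\tilde M). \tag{14}
$$

**Bounding $\Lambda(\tilde M)$.** Fix an odd $i$. For $1\le j\le L$, put $n=i+L-j$. Then $n+1$ has the parity of $L-j$, so $M_j$ estimates $A^{[n+1]}$. Using $y_n=A^{[n+1]}y_{n+1}$, (12) and Lemma 1(a),

$$
\|Q_jy_n\|\le3\eta\|y_{n+1}\|_G+\|Q_{j-1}y_{n+1}\|.
$$

Iterate from $j=L$ down to $j=1$ and apply (8):

$$
\|Q_Ly_i\|\le9\eta\,2^{-i}\|\bar w\|+\|y_{i+L}\|\lesssim2^{-i}Z,\qquad Z:=\eta\|\bar w\|+\|y_{L+1}\|. \tag{15}
$$

Now expand

$$
(\tilde M-A)^{[i]}y_i=\begin{cases}(M-A)^\top y_i-M^\top Q_Ly_i,&i\text{ odd},\\(I-Q_L)(M-A)y_i-Q_Ly_{i-1},&i\text{ even}.\end{cases}
$$

The dual form of (13) gives $\|M^\top Q_Ly_i\|_*\le\|Q_Ly_i\|$. With (8), (15) and Lemma 1(a), both cases have dual norm $\lesssim2^{-i}Z$. Thus $\Lambda(\tilde M)\lesssim Z$.

Square (14), restore the original scale, and take expectations on $\mathcal E'$. The final epoch has length at least $t/2$, so (11) bounds the first term. The term $\tau Z^2$ supplies the remaining terms of (6).

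**The rate.** Under Assumption 3 with $L+1\ge p-1$, the last term of (6) is at most

$$
R^2\tau^{2p-1}\,\#\{j:\sigma_j>2\tau\},
$$

which is at most $\mathcal R$ when $\tau=\tau_t$. The other terms and the reset are handled exactly as in Section B.1, with $\delta=t^{-4}$. Finally, $\bar N+\log(4/\delta)\le2\alpha r_t/(\alpha-1)$ for large $t$. So $m$ of order $r_t$ suffices, and $t\ge mL^2$ holds for large $t$. ∎
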